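# Worst-Case Last-Iterate Rates of the Bundle Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bundle method of multipliers (BMM) of Zheng, Liu and Wu solves linear equality-constrained convex problems. It updates the multiplier with approximate cutting planes that come from inexact primal steps, and its squared feasibility residual is known to be $O(1/k)$ on average and at the best iterate. We study the last iterate under the same parameter conditions, and ask for bounds that are uniform over problems with given smoothness and initial distance to a solution. For systems of $m$ linear equations, the worst case over the systems and over the choice of retained cuts is $\Theta(k^{-2^{1-m}})$, with constants independent of $m$. Two cuts per iteration suffice for the lower bound. Hence no uniform rate covers all cutting-plane models when $m$ is unrestricted. Fixed rules also lose the rate $1/k$. For the Polyak dual model with the exact optimal value and a linearized or exact primal model, the worst-case rate over convex problems is $\Theta(k^{-2/3})$, and the same lower bound holds when all cuts are kept. The rate $O(1/k)$ is restored when only recent cuts are used and the dual step-size is small relative to their age.

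## 1 Introduction

Consider the problem
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ F(x)=f(x)+h(x)\qquad\text{subject to}\ \ Ax=b, \tag{1}
$$
where $A\in\mathbb R^{m\times n}$, $f$ is convex and smooth, and $h$ is proper, closed and convex.

The method of multipliers and its proximal version are proximal point iterations [1]. The fixed-point residual of such an iteration is square-summable and non-increasing, so its square is $O(1/k)$ at the *last* iterate [2, 3]. A planar rotation shows that this order is sharp for the proximal point method [4]. The last iterate is the point that an implementation usually returns, and it keeps structure, such as sparsity, that averaging destroys.

Zheng, Liu and Wu [5] introduced the bundle method of multipliers (BMM), which uses bundle models in both updates. Its primal step does not minimize the augmented Lagrangian $L_\rho$, so its dual model is built from *approximate* cuts $L_\rho(x^{t+1},\cdot)$. Theorem 3.3 of [5] shows that the average of $\|Ax^t-b\|^2$ over $t\le k$ is $O(1/k)$. The constant depends only on the parameters and the initial distance to a solution. With one cut, BMM is a linearized method of multipliers [6], and the same bound holds at the last iterate. One may expect more accurate dual models to preserve this property.

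This paper shows that they do not, and measures the loss. The contributions are as follows; all rates refer to $\|Ax^k-b\|^2$.

1) On $m$ linear equations, the worst-case last-iterate rate of BMM over all choices of retained cuts is $\Theta(k^{-2^{1-m}})$. With two suitably chosen cuts per iteration and $O(\log\log N)$ equations, the residual can return to a constant level after iteration $N$. This holds for every choice of parameters allowed in [5].

2) For the Polyak dual model with the exact optimal value and a linearized or exact primal model, the worst-case rate on (1) is $\Theta(k^{-2/3})$. The lower bound also holds for the Polyak cutting-plane model with the exact optimal value, and for the cutting-plane model that keeps every cut.

3) The loss needs cuts that are both old and approximate. Cuts of bounded age give $O(1/k)$ under an additional step-size condition, and exact primal steps give $O(1/k^2)$.

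The closest lower bounds that we know concern other methods. The last iterate of the extragradient method is slower than the averaged iterate [7]. Optimistic multiplicative weights has no uniform last-iterate rate in matrix games [8], although its best iterate has one in $2\times2$ games with a fully mixed equilibrium [9]. The idea that long memory harms the last iterate appears in [8]. Our mechanism is different: it transfers energy between the singular subspaces of $A$. The dependence of last-iterate bounds on the dimension has been determined for the subgradient method [10]. For a bundle-based augmented Lagrangian method with a descent test and exact cuts, [11] gives upper bounds for the last and averaged iterates.

Section 2 recalls BMM, Section 3 states the results, Section 4 describes the worst-case examples, and Section 5 concludes. The proofs are in the appendices.

**Notation and Definition.** Norms are Euclidean or spectral. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Positive constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\beta$ and the parameters $\rho,c_p,c_d$. They never depend on $A$, $m$, $n$ or the iteration count.

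## 2 Algorithm and Models

Let
$$
L_\rho(x,v)=F(x)+\langle v,Ax-b\rangle+\tfrac\rho2\|Ax-b\|^2,\qquad q_\rho(v)=\inf_xL_\rho(x,v).
$$
BMM performs the updates
$$
\begin{aligned}
x^{k+1}&=\arg\min_x\ \hat f^k(x)+h(x)+\langle v^k,Ax-b\rangle+\tfrac\rho2\|Ax-b\|^2+\tfrac{c_p}2\|x-x^k\|^2,\\
v^{k+1}&=\arg\max_v\ \hat q^k(v)-\tfrac{c_d}2\|v-v^k\|^2 .
\end{aligned}
$$
The variant BMM-D takes $x^{k+1}\in\arg\min_xL_\rho(x,v^k)$ instead.

Iteration $k$ produces the cut $\ell^k(v)=L_\rho(x^{k+1},v)$. Let $u$ be an upper bound on the optimal value $F^\star$, and let $S^k\subseteq\{0,\dots,k\}$ contain $k$. The four dual models of [5] are
$$
\hat q^k=\begin{cases}
\min\{u,\ell^k\} & \text{Polyak},\\
\min_{t\in S^k}\ell^t & \text{cutting-plane},\\
\min\{u,\min_{t\in S^k}\ell^t\} & \text{Polyak cutting-plane},\\
\min\{\bar\ell^k,\ell^k\} & \text{two-cut},
\end{cases} \tag{2}
$$
where $\bar\ell^k$ is a linearization of $\hat q^{k-1}$ at $v^k$ and $\bar\ell^0=\ell^0$. The last model is different from the cutting-plane model with $|S^k|\le2$.

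## 3 Convergence Analysis

### 3.1 Assumptions and assisting lemmas

The following conditions are in force throughout. They are those of [5, Theorem 3.3], with the existence of a multiplier stated explicitly.

**Assumption 1.** The function $f$ is convex and $\beta$-smooth, and $h$ is proper, closed and convex. There is a pair $z^\star=(x^\star,v^\star)$ with $Ax^\star=b$ and $-A^Tv^\star\in\partial F(x^\star)$. The parameters satisfy $\rho>0$, $c_p>\beta$ and $c_d>1/\rho$.

**Assumption 2.** The model $\hat f^k$ is convex, the model $\hat q^k$ is concave, and
$$
f(x^k)+\langle\nabla f(x^k),\cdot-x^k\rangle\le\hat f^k\le f,\qquad q_\rho\le\hat q^k\le\ell^k .
$$

The models (2) satisfy Assumption 2 [5, Lemma 3.3]. We call $\hat f^k$ *linearized* or *exact* if it equals its lower or upper bound, respectively. Write
$$
z^k=(x^k,v^k),\qquad r^k=Ax^k-b,\qquad s^k=x^{k+1}-x^k,\qquad w^k=v^{k+1}-v^k,
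$$
$$
D^2=c_p\|x^0-x^\star\|^2+c_d\|v^0-v^\star\|^2,\qquad \chi_k=\operatorname{dist}\big(\partial F(x^k),\operatorname{Range}(A^T)\big).
$$
Thus $\chi_k$ is the stationarity residual.

Replacing $(x,v,A,b)$ by $(\sqrt{c_p}\,x,\ \sqrt{c_d}\,v,\ A/\sqrt{c_pc_d},\ b/\sqrt{c_d})$ turns $\beta$ into $\beta/c_p$ and $\rho$ into $\rho c_d$. In the lemmas, examples and proofs we therefore assume
$$
c_p=c_d=1,\qquad \beta<1<\rho .
$$
Replacing $(F,b,u,z^0)$ by $(\lambda^2F(\cdot/\lambda),\lambda b,\lambda^2u,\lambda z^0)$ multiplies all iterates by $\lambda$, so $D$ can be rescaled freely. In these units the Polyak update is $w^k=t_kr^{k+1}$, where, for $r^{k+1}\ne0$,
$$
t_k=\min\Big\{1,\ \frac{\max\{u-\ell^k(v^k),0\}}{\|r^{k+1}\|^2}\Big\}. \tag{3}
$$

Parts (a) and (b) of the first lemma follow the analysis in [5].

**Lemma 3.1.** *For all $k\ge0$:*

*(a)* $\ell^k(v^k)-F^\star\le\frac\beta2\|s^k\|^2-\langle s^k,x^{k+1}-x^\star\rangle-\frac\rho2\|r^{k+1}\|^2$.

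*(b)* $\|z^{k+1}-z^\star\|^2\le\|z^k-z^\star\|^2-(1-\beta)\|s^k\|^2-(\rho-1)\|r^{k+1}\|^2$.

*(c) For the models (2), $w^k=\sum_{t\le k}\lambda^k_tr^{t+1}$ with $\lambda_t^k\ge0$ and $\sum_t\lambda^k_t\le1$. The sum is $1$ for the cutting-plane model. For the first three models, $\lambda_t^k>0$ only if $\ell^t$ belongs to the model and $\ell^t(v^{k+1})=\hat q^k(v^{k+1})$. If $F\ge0$, then*
$$
\langle w^k,v^{k+1}\rangle\le\hat q^k(v^{k+1})\le\ell^k(v^{k+1}). \tag{4}
$$

*Proof.* See Appendix A.1. ∎

The second lemma compares consecutive primal steps. For $k\ge1$, define
$$
H_k=L_\rho(x^k,v^k),\qquad \Delta_k=H_k-\ell^k(v^k),\qquad \Gamma_k=2\langle w^{k-1},As^k\rangle+\rho\|As^k\|^2 .
$$

**Lemma 3.2.** *There are vectors $g^{k}\in\partial_xL_\rho(x^{k},v^{k-1})$ such that, for all $k\ge1$:*

*(a)* $\chi_k\le\|g^k\|\le2\|s^{k-1}\|$ *and* $2\Delta_k\ge\|s^k\|^2+\rho\|As^k\|^2$.

*(b)* $\max\{\Delta_k,\|g^{k+1}\|^2\}\le\|g^k\|^2-\Gamma_k$.

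*(c)* $\|g^{k+1}\|^2\le2\Delta_k$. *If $\hat f^k$ is linearized or exact, then* $\|g^{k+1}\|^2\le\Delta_k$.

*Proof.* See Appendix A.2. ∎

### 3.2 Cutting-plane models on linear equations

**Theorem 3.1 (Exact rate for $m$ equations).** *Let $f=h=0$.*

*(a) If $\operatorname{rank}A\le m$, then BMM with any of the models (2) satisfies*
$$
\|Ax^k-b\|^2\le C\,D^2\,k^{-2^{1-m}}\qquad\text{for all }k\ge1 .
$$

*(b) For all $m,N\ge1$, there are an invertible diagonal matrix $A\in\mathbb R^{m\times m}$, an initial point with $D\le1$, and index sets with $|S^k|\le2$ such that BMM with the cutting-plane model, applied to $Ax=0$, satisfies*
$$
\|Ax^k\|^2\ge c\,N^{-2^{1-m}}\qquad\text{for some }k\ge N .
$$

*Proof.* See Appendices B.1 and B.2. ∎

*Remark 1.* For $m=1,2,3,\dots$ the rates are $k^{-1},k^{-1/2},k^{-1/4},\dots$. If $N\ge2$ and $m\ge1+\log_2\log_2N$, the lower bound is at least $c/2$. Hence the assumptions of [5, Theorem 3.3] imply no bound $\|Ax^k-b\|^2\le\varepsilon_kD^2$ with a problem-independent sequence $\varepsilon_k\to0$, however small the fixed step-sizes $1/c_p$ and $1/c_d$ are. The system and the index sets in (b) depend on $N$. This is unavoidable, since on a fixed system convergence is linear, at a rate that depends on $A$ (take $j=1$ in (10)).

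### 3.3 The Polyak model and full memory

The next two theorems concern fixed rules, with no adversarial choice of cuts.

**Theorem 3.2 (Upper bound for the Polyak model).** *Suppose that the dual model is the Polyak model, with any $u\ge F^\star$, and that the primal model is linearized or exact. Then, for all $k\ge1$,*
$$
\|Ax^k-b\|^2\le C\,D^2\,k^{-2/3},\qquad \chi_k^2\le C\,D^2\,k^{-1}.
$$

*Proof.* See Appendix B.3. ∎

**Theorem 3.3 (Lower bound for the Polyak models and full memory).** *For every $N\ge1$, there is an instance of (1) with $O(\sqrt N)$ variables, $f=0$, $h$ the indicator of an intersection of two half-spaces, and $D\le1$, on which*
$$
\|Ax^k-b\|^2\ge c\,N^{-2/3}\qquad\text{for some }k\ge N
$$
*holds for each of the following dual models:*

*(i) the Polyak model with $u=F^\star$;*

*(ii) the Polyak cutting-plane model with $u=F^\star$ and any index sets;*

*(iii) the cutting-plane model with $S^k=\{0,\dots,k\}$.*

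*Proof.* See Appendix B.4. ∎

*Remark 2.* When $f=0$, Assumption 2 forces $\hat f^k=0$, so both lower bounds hold for every primal model. The exponent $2/3$ arises as follows. While the constant $u$ is active, the non-increasing quantity is the *product* $\Delta_k\|r^{k+1}\|^2$, rather than a sum of squared residuals. Feasibility can therefore deteriorate while stationarity improves.

### 3.4 Recent cuts and exact cuts

**Theorem 3.4 (Recovering a last-iterate rate).**

*(a) Suppose that BMM uses the cutting-plane dual model with $S^k\subseteq\{k-d,\dots,k\}$ for an integer $d\ge0$, and that $\rho c_d\ge2d+1$. Then, for every primal model,*
$$
\|Ax^k-b\|^2+\chi_k^2\le CD^2/k\qquad\text{for all }k\ge1 .
$$

*(b) If its primal subproblems have solutions, BMM-D with any dual model satisfying Assumption 2 has*
$$
\|Ax^k-b\|^2\le C\|v^0-v^\star\|^2/k^2\qquad\text{for all }k\ge1 .
$$

*Proof.* See Appendix B.5. ∎

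## 4 Worst-Case Examples

### 4.1 A cascade of oscillators

Let $F=0$, $b=0$ and $A=\operatorname{diag}(a_1,\dots,a_m)$. We call $z_i=(x_i,v_i)$ the $i$th *mode*, and we call a step with $S^k=\{k\}$ *free*. The primal update is
$$
x_i^{k+1}=\frac{x_i^k-a_iv_i^k}{1+\rho a_i^2},\qquad\text{equivalently}\qquad s_i^k=-a_i(v_i^k+\rho r_i^{k+1}). \tag{5}
$$
A free step acts on mode $i$ by a matrix with determinant $\theta_i^2=(1+\rho a_i^2)^{-1}$ and trace $\theta_i^2(2+(\rho-1)a_i^2)$. For small $a_i$, its eigenvalues are $\theta_ie^{\pm\mathrm i\omega_i}$, where $\omega_i$ is continuous in $a_i$ and $\omega_i/a_i\to1$ as $a_i\to0$. If $v^0=\eta$ and $x^0=A\eta$, then $z^1=(0,\eta)$, and free steps give
$$
x_i^{t+1}=-\eta_i\,a_i\,\theta_i^{t+1}\,\frac{\sin(t\omega_i)}{\sin\omega_i}. \tag{6}
$$
In particular, $\ell^0\equiv0$.

Let $\delta\le1/8$ be a sufficiently small power of $1/2$, depending only on $\rho$, and put $\delta_j=2^{j-m}\delta$. Let $T_m$ be the least power of two that is at least $\delta^{-6}N^{2^{-m}}$. Define $T_j$, $a_j$ and $\eta$ by
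$$
T_j=(\delta_jT_{j+1})^2\ \ (j<m),\qquad \omega_j=\frac{\pi}{2T_j},\qquad \eta_1=\tfrac12,\qquad \eta_{j+1}=\delta_j^2 . \tag{7}
$$
After about $T_1^2\ge N$ free steps, only the slowest mode survives. We then pass its energy to the faster modes, one at a time. The cut $\ell^{T_{j+1}}$ excites mode $j+1$ and has zero slope in all faster modes. The cut $\ell^0$ keeps $\|x\|$ from decreasing much while $x_j$ is driven to zero, which forces $x_{j+1}$ to grow. Each transfer roughly replaces the residual by its square root.

### 4.2 A travelling wave that meets a wall

The second example needs a trajectory that moves at speed $N^{-1/2}$ for $N$ steps and is not affected by any old cut. We obtain it from an averaged shift operator, a classical source of slow fixed-point iterations [12].

**Lemma 4.1.** *For every sufficiently large perfect square $N$, there are a Euclidean space $\mathcal H$ of dimension $O(\sqrt N)$, an invertible operator $M$ on $\mathcal H$, and a unit vector $y^0$ with the following properties. Put $B=I-M^{-1}$ and $y^k=M^ky^0$, so that $By^{k+1}=y^{k+1}-y^k$. Then, for $0\le t\le k\le2N$:*

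*(a)* $\|M\|\le1$, $\ \|M-I\|+\|B\|\lesssim N^{-1/2}$, *and* $\|By^{k+1}\|\asymp N^{-1/2}$.

*(b)* $B^T(y^k+\rho By^{k+1})=-By^{k+1}$.

*(c)* $\langle By^{k+1},y^t\rangle\le0$.

*(d)* $\langle y^{k+1},By^{t+1}\rangle\ge\frac{1-\rho}2\|By^{t+1}\|^2$, *with equality if $t=k$.*

*Proof.* See Appendix A.3. ∎

Put $\epsilon=\|By^{N+1}\|$, $e=By^{N+1}/\epsilon$, $R=\epsilon^{2/3}$ and $\sigma=\|By^1\|^2$. The example is the feasibility problem in $(x,\xi,\zeta)\in\mathcal H\times\mathbb R^2$
$$
Bx=0,\quad \xi=0,\quad \zeta=0,\qquad h=\text{indicator of }\{\xi\ge R\langle e,x\rangle,\ \zeta\le\sigma\}. \tag{8}
$$
Denote the multipliers by $(v,\nu,\tau)$, and start from
$$
x^0=v^0=y^0,\qquad \xi^0=\nu^0=0,\qquad \zeta^0=\sigma,\qquad \tau^0=-1-(2N+\rho)\sigma .
$$
The origin is a primal-dual solution, $F^\star=0$, and $D\lesssim1$.

The wave reaches the wall $\xi=R\langle e,x\rangle$ at about iteration $N$. The dual model then prevents $\nu$ from growing fast enough to stop it. The variable $\zeta$ serves only to keep the bound $u=F^\star$ inactive before iteration $N$.

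## 5 Conclusion

The uniform averaged guarantee for BMM does not extend to the last iterate under the same assumptions. On $m$ linear equations, the worst choice of cuts gives exactly the exponent $2^{1-m}$. The Polyak model with the exact optimal value and a linearized or exact primal model has exponent $2/3$, and keeping all cuts cannot improve on $2/3$. We have not determined the exact rate for full memory, for the two-cut model, or for fixed windows that violate the step-size condition of Theorem 3.4(a).

## Appendix A Proof for assisting lemmas

### A.1 Proof of Lemma 3.1

(a) The vector $-s^k-A^T(v^k+\rho r^{k+1})$ is a subgradient of $\hat f^k+h\le F$ at $x^{k+1}$. Hence
$$
F^\star\ge(\hat f^k+h)(x^{k+1})+\langle s^k,x^{k+1}-x^\star\rangle+\langle v^k+\rho r^{k+1},r^{k+1}\rangle .
$$
Smoothness and Assumption 2 give $\hat f^k(x^{k+1})\ge f(x^{k+1})-\frac\beta2\|s^k\|^2$, and (a) follows.

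(b) The vector $w^k$ is a supergradient of $\hat q^k$ at $v^{k+1}$, so
$$
F^\star=q_\rho(v^\star)\le\hat q^k(v^\star)\le\ell^k(v^k)+\langle w^k,r^{k+1}\rangle+\langle w^k,v^\star-v^{k+1}\rangle .
$$
Together with (a), this gives
$$
2\langle z^{k+1}-z^k,z^{k+1}-z^\star\rangle\le\beta\|s^k\|^2-\rho\|r^{k+1}\|^2+2\langle w^k,r^{k+1}\rangle .
$$
The left side equals $\|z^{k+1}-z^\star\|^2-\|z^k-z^\star\|^2+\|s^k\|^2+\|w^k\|^2$. It remains to use $2\langle w^k,r^{k+1}\rangle\le\|w^k\|^2+\|r^{k+1}\|^2$.

(c) A linearization of a minimum of affine functions is a convex combination of the active ones. Apply this to the linearization of $\hat q^k$ at $v^{k+1}$ with slope $w^k$, and use induction for the two-cut model. This gives the weights, and
$$
\hat q^k(v^{k+1})=\sum_t\lambda_t^k\ell^t(v^{k+1})+\Big(1-\sum_t\lambda_t^k\Big)u .
$$
If $F\ge0$, then $u\ge0$ and $\ell^t(v)\ge\langle v,r^{t+1}\rangle$, which yields (4). ∎

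### A.2 Proof of Lemma 3.2

Let $\hat g\in\partial\hat f^k(x^{k+1})$ be the subgradient in the primal optimality condition. Put $s=s^k$ and
$$
e=\nabla f(x^{k+1})-\hat g,\qquad g^{k+1}=e-s,\qquad E=f(x^{k+1})-f(x^k)-\langle\nabla f(x^k),s\rangle .
$$
Then $g^{k+1}\in\partial_xL_\rho(x^{k+1},v^k)$, so $\chi_{k+1}\le\|g^{k+1}\|$. Also $0\le E\le\frac12\|s\|^2$.

Assumption 2 gives $f(y)\ge f(x^{k+1})-E+\langle\hat g,y-x^{k+1}\rangle$ for all $y$. Comparing this with the smoothness upper bound at $y=x^{k+1}-e$ gives $\|e\|^2\le2E\le\|s\|^2$. Thus $\|g^{k+1}\|\le2\|s\|$.

Now let $k\ge1$. Optimality of $x^{k+1}$ in the primal subproblem gives
$$
\Delta_k\ge\|s\|^2-E+\tfrac\rho2\|As\|^2, \tag{A1}
$$
which completes (a). Convexity of $L_\rho(\cdot,v^k)$ gives
$$
2\Delta_k\ge-2\langle g^{k+1},s\rangle=\|g^{k+1}\|^2+\|s\|^2-\|e\|^2\ge\|g^{k+1}\|^2+\|s\|^2-2E. \tag{A2}
$$
Convexity of $h$ gives
$$
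L_\rho(x^{k+1},v^{k-1})\ge L_\rho(x^k,v^{k-1})+\langle g^k,s\rangle+E+\tfrac\rho2\|As\|^2 .
$$
Since $v^k=v^{k-1}+w^{k-1}$, it follows that
$$
2\Delta_k\le-2\langle g^k,s\rangle-2E-\Gamma_k\le\|g^k\|^2+\|s\|^2-2E-\Gamma_k .
$$
Combining this with (A1) and with (A2) proves the two bounds in (b).

The first claim in (c) follows from (A2). For the exact model, $e=0$. For the linearized model, cocoercivity gives $\|e\|^2\le\langle e,s\rangle$. In both cases,
$$
\|g^{k+1}\|^2=\|e\|^2-\langle e,s\rangle-\langle g^{k+1},s\rangle\le\Delta_k .
$$
∎

### A.3 Proof of Lemma 4.1

Let $K=\sqrt N$ and $\Lambda=8N$, and let $U$ be the cyclic shift on $\mathbb R^\Lambda$. Let $\mathcal H$ be spanned by the real Fourier modes of frequencies $2\pi j/\Lambda$, $0\le j\le2K$. On $\mathcal H$ we have $\|U-I\|\le\pi/(2K)$. Put
$$
p=\frac1{1+\rho},\qquad \bar p=1-p=\rho p,\qquad M=\bar pI+pU .
$$
Since $\bar p>p$, we have $\|M^{-1}\|\lesssim1$, and the operator bounds in (a) follow. Moreover, $I+\rho(M-I)=UM^T$ and $B^TUM^T=p(I-U)=I-M$. This proves (b).

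*The initial vector.* Consider the Jackson kernel and its integral
$$
J(\phi)=\Big(\frac{\sin(K\phi/2)}{\sin(\phi/2)}\Big)^4=\sum_jJ_je^{\mathrm ij\phi},\qquad \kappa(\vartheta)=\int_\vartheta^\pi J(\phi)\sin\phi\,d\phi .
$$
The sequence $(J_j)$ is the convolution of $\max\{K-|j|,0\}$ with itself, so it is even and non-increasing in $|j|$. The function $\kappa$ is a cosine polynomial of degree less than $2K$, and it is non-negative and non-increasing on $[0,\pi]$. Its constant term is therefore non-negative. Its $j$th coefficient is $(J_{j-1}-J_{j+1})/j\ge0$ for $j\ge1$. Hence there is a unit vector $y^0\in\mathcal H$ with
$$
\langle U^ly^0,y^0\rangle=\kappa(2\pi l/\Lambda)/\kappa(0).
$$
We have $\kappa(0)\le\int_0^\pi\phi\min\{K,\pi/\phi\}^4d\phi\lesssim N$ and $\kappa(0)-\kappa(2\pi/\Lambda)\gtrsim K^4/\Lambda^2\gtrsim1$. Thus $\|By^1\|^2=p^2\|(U-I)y^0\|^2\gtrsim1/N$. For $y\in\mathcal H$,
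$$
\|My\|^2=\|y\|^2-p\bar p\|(U-I)y\|^2\ge(1-C/N)\|y\|^2 .
$$
This completes (a).

*The inner products.* Let $d_t(l)=\langle(U^{l-1}-U^l)y^t,y^t\rangle$. Then
$$
d_{t+1}(l)=(1-2p\bar p)\,d_t(l)+p\bar p\,\big(d_t(l-1)+d_t(l+1)\big),
$$
with $d_t(0)=-d_t(1)$ and $d_t(\Lambda/2+1)=-d_t(\Lambda/2)$. Since $p\bar p\le1/4$, induction on $t$ gives $d_t(l)\ge0$ for $1\le l\le\Lambda/2$.

Let $X_i$ be binomial with parameters $i$ and $p$, so that $M^i=\mathbb E\,U^{X_i}$. Then
$$
\langle By^{k+1},y^t\rangle=-p\,\mathbb E\,d_t(X_{k-t}+1)\le0,
$$
which is (c). With $i=k+1-t\ge1$,
$$
\langle y^{k+1},By^{t+1}\rangle=p\,\mathbb E\,d_t(X_i)\ge p\,\bar p^{\,i-1}(ip-\bar p)\,d_t(1)\ge p(p-\bar p)\,d_t(1),
$$
with equality if $i=1$. Since $\|By^{t+1}\|^2=2p^2d_t(1)$, this is (d). ∎

## Appendix B Proof for the theorems

### B.1 Proof of Theorem 3.1(a)

Translate $z^\star$ to the origin and take a singular value decomposition of $A$. The components in the null spaces of $A$ and $A^T$ do not move and do not affect the cuts. The bound weakens as $m$ grows, so we may assume that $A=\operatorname{diag}(a_i)$ with $0<a_1\le\dots\le a_m$, that $b=0$, and that $D=1$. Then $\|z^k\|\le1$ for all $k$.

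Put $\bar a_i=\min\{1,a_i\}$. By (5) and Lemma 3.1(c),
$$
|r_i^{k+1}|\le\bar a_i\|z_i^k\|,\qquad |w_i^k|\le\bar a_i,\qquad \bar a_i\|z_i^k\|\lesssim|s_i^k|+|r_i^{k+1}|. \tag{9}
$$
Fix $j$ and let $I=\{j,\dots,m\}$. Separating the modes $i<j$ in (4) gives
$$
\langle w_I^k,v_I^{k+1}\rangle\le\langle r_I^{k+1},v_I^{k+1}\rangle+\tfrac\rho2\|r_I^{k+1}\|^2+e_k,\qquad e_k=\sum_{i<j}\bar a_i\big(2\|z_i^{k+1}\|+\tfrac\rho2\|z_i^k\|\big).
$$
By (5), $\langle s_I^k,x_I^{k+1}\rangle=-\langle v_I^k,r_I^{k+1}\rangle-\rho\|r_I^{k+1}\|^2$. Adding these relations as in Appendix A.1 and using (9), we obtain
$$
\begin{aligned}
\|z_I^{k+1}\|^2&\le\|z_I^k\|^2-\|s_I^k\|^2-(\rho-1)\|r_I^{k+1}\|^2+2e_k\\
&\le(1-c\bar a_j^2)\|z_I^k\|^2+2e_k .
\end{aligned} \tag{10}
$$
Let $\mu_j(k)=\sup_{l\ge k}\bar a_j\|z_j^l\|\le1$. Iterate (10) from $\lfloor l/2\rfloor$ to $l$, multiply by $\bar a_j^2$, and use $\bar a_j^2e^{-c\bar a_j^2l/2}\lesssim1/(l+1)$. This gives
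$$
\mu_j(k)^2\le C_1\Big(\frac1{k+1}+\sum_{i<j}\mu_i(\lfloor k/2\rfloor)\Big).
$$
We claim that $\mu_j(k)\le C_2(k+1)^{-2^{-j}}$ with $C_2=\max\{2,4C_1\}$. Put $y_j=(k+1)^{-2^{1-j}}$. If $y_j>1/2$, the claim follows from $\mu_j\le1$. Otherwise, induction on $j$ gives
$$
\mu_j(k)^2\le2C_1C_2\,(y_j+y_j^2+y_j^4+\cdots)\le4C_1C_2\,y_j\le C_2^2\,y_j .
$$
Finally, if $y_m\le1/2$, then (9) gives $\|r^{k+1}\|^2\le C_2^2\sum_{j\le m}y_j\le2C_2^2y_m$. If $y_m>1/2$, then $\|r^{k+1}\|^2\le\|z^k\|^2\le2y_m$. ∎

### B.2 Proof of Theorem 3.1(b)

We use the example of Section 4.1. Until the last line of the proof, constants do not depend on $\delta$. We have $\|z^0\|\le1$, so $\|z^k\|\le1$ for every choice of index sets.

Downward induction in (7) gives $T_j\ge\delta_j^{-6}N^{2^{-j}}$. Hence $T_j/T_{j+1}=\delta_j^2T_{j+1}$ is a power of two that is at least $64$. The $a_j$ are increasing, and
$$
a_j\asymp1/T_j\le\delta_j^6,\qquad a_{j+1}^2\asymp\delta_j^2a_j. \tag{11}
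$$
Since $f=0$, inequality (A1) and the update (5) give
$$
\begin{aligned}
\ell^k(v^k)&\le H_k-\|s^k\|^2,\\
\|x^k\|^2-\|x^{k+1}\|^2&=\|s^k\|^2+2\ell^k(v^k)+\rho\|r^{k+1}\|^2\le2H_k+\rho\|r^{k+1}\|^2 .
\end{aligned} \tag{12}
$$

**Waiting period.** Take free steps until $k_1=T_1(T_1+1)+1>N$. Then $(k_1-1)\omega_1$ is an odd multiple of $\pi/2$, and $a_1^2k_1\lesssim1$. By (6), $|x_1^{k_1}|\ge2c_0$ for a constant $c_0>0$, and $s_1^{k_1}=O(a_1^2)$. By (5), $v_1^{k_1}=O(a_1)$.

The rest of the construction consists of stages $j=1,\dots,m-1$, each with phases A, B and C. Call mode $i\ge2$ *dormant* from time $k_1$ until phase B of stage $i-1$ begins.

**Dormant modes are negligible.** By Lemma 3.1(b) for a single mode and (9), each free step multiplies $\|z_i\|^2$ by at most $1-ca_i^2$. In every step below, a dormant mode has $w_i^k=tr_i^{k+1}$ for some $t\in[0,1]$, so its norm grows by a factor of at most $1+Ca_i$. By (11),
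$$
a_i/a_1\gtrsim\delta_1a_1^{-1/2}\gtrsim a_1^{-1/3}\gtrsim\delta_1^{-2}\qquad(i\ge2).
$$
Therefore, for $0\le k-k_1\le\delta_1^{-3/2}/a_1$, a dormant mode satisfies
$$
\|z_i^k\|\le\eta_i\exp\big(-c(a_i/a_1)^2+C\delta_1^{-3/2}a_i/a_1\big)\le\eta_ia_1^2 .
$$
In this time range, the dormant modes together have norm at most $a_1^2$. We show below that stage $j$ ends within $O(1/(\delta_ja_j))$ steps. These bounds sum to $O(1/(\delta_1a_1))$, so the construction never leaves the range.

**Stage $j$.** Write $a=a_j$, $a_+=a_{j+1}$ and $d=\delta_j$. Suppose that the stage starts at time $k_j$ with
$$
H_{k_j}\le da,\qquad (x_j^{k_j})^2\ge3c_0^2. \tag{13}
$$
This holds for $j=1$, because $H_{k_1}=O(a_1^2)$.

The modes $i<j$ have $a_i\lesssim a^2/d^2\lesssim d^4a$. They contribute $O(d^4a)$ to $H_k$. In $O(1/(da))$ steps, they change $\|x\|^2$ by $O(d)$.

*Phase A.* Take free steps until $H_k\ge da$. During this phase $\|r^k\|\lesssim a$. By (12), $\|x\|^2$ loses $O(d)$ in the first $\lceil3/(c_0a)\rceil$ steps of the phase. During those steps $|x_j|\ge c_0$, so $x_j$ keeps its sign, and $v_j$ moves in one direction by at least $c_0a$ per step. Since $|v_j|\le1$, the phase ends within that many steps.

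A free step increases $H$ by at most $\|r^{k+1}\|^2=O(a^2)$. At the end of the phase we thus have $H=da+O(a^2)$, and hence
$$
x_jv_j=d+O(d^4).
$$

*Phase B.* Take $d^{-4}$ steps with $S^k=\{T_{j+1},k\}$. Let $p=r^{T_{j+1}+1}$ be the slope of the stored cut. By (6) and (11),
$$
p_i=0\ \ (i>j+1),\qquad |p_{j+1}|\asymp d^2a_+,\qquad \|(p_1,\dots,p_j)\|\lesssim a^2/a_+\lesssim d^2a .
$$
The zeros occur because $T_{j+1}\omega_i\in\pi\mathbb Z$ for $i>j+1$.

We claim that $w^k=p$ throughout the phase. Assume this for its earlier steps, and put $v=v^k+p$. So far, and also at $v$, we have $|v_{j+1}|\lesssim a_+/d^2\asymp a/a_+$. By (5), $|x_{j+1}^{k+1}|\lesssim ad^{-4}\lesssim d^2$. The coordinates $x_j$ and $v_j$ have changed by $O(ad^{-4})=O(d^2)$ since the phase began. Therefore
$$
\ell^k(v)=da+O(d^2a),\qquad \ell^{T_{j+1}}(v)=\langle v,p\rangle+\tfrac\rho2\|p\|^2=O(d^2a).
$$
The stored cut is thus active at $v$, so $v$ solves the dual subproblem. This proves the claim. At the end of the phase,
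$$
x_jv_j\ge d/2,\qquad H\le2da,\qquad |v_{j+1}|\asymp a_+/d^2 .
$$

*Phase C.* Suppose that $x_j,v_j>0$; the other case is symmetric. Take steps with $S^k=\{0,k\}$ until $x_j\le0$. These are the Polyak steps (3) with $u=0$.

While $x_j>0$, the coordinate $v_j$ does not decrease, so $v_j\ge d/2$. By (5), the phase ends within $2/(da)+1$ steps, and then $|x_j|\le a$. Since $\|r^{k+1}\|^2\lesssim a_+^2\asymp d^2a$, the sum of $\|r^{k+1}\|^2$ over the phase is $O(d)$.

By (3), $H_{k+1}\le\max\{\ell^k(v^k),0\}$. Once $H$ is non-positive, it therefore stays so. As long as $H_{k+1}>0$, the multiplier has not moved in this phase, and (5) gives
$$
|s_{j+1}^k|\ge a_+(|v_{j+1}|-\rho a_+)\gtrsim a_+^2/d^2\asymp a .
$$
By (12), each such step lowers $H$ by at least $ca^2$. Hence the sum of $\max\{H_k,0\}$ over the phase is $O(da\,(1+d/a))=O(d^2)$. By (12) again, $\|x\|^2$ loses $O(d)$ in this phase.

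**End of the induction.** The loss in phase B is also $O(d)$, by (12). At the end $k_{j+1}$ of the stage, $|x_j|\le a$ and the modes $i>j+1$ are dormant. Therefore
$$
(x_{j+1}^{k_{j+1}})^2\ge(x_j^{k_j})^2-C\delta_j,\qquad H_{k_{j+1}}\le2da\le\delta_{j+1}a_{j+1}.
$$
Since $\sum_j\delta_j\le2\delta$ and $(x_1^{k_1})^2\ge4c_0^2$, condition (13) holds for all $j\le m$ when $\delta$ is small. In particular,
$$
\|Ax^{k_m}\|\ge c_0a_m\gtrsim\delta^6N^{-2^{-m}} .
$$
∎

### B.3 Proof of Theorem 3.2

Let $D=1$, $P_k=\|r^{k+1}\|^2$ and $Q_k=\Delta_k+P_k$. If $w^{k-1}=t_{k-1}r^k$ with $t_{k-1}\in[0,1]$, then
$$
\Gamma_k=t_{k-1}(P_k-P_{k-1})+(\rho-t_{k-1})\|As^k\|^2 .
$$
Lemma 3.2(b) and (c) therefore give
$$
\Delta_k+t_{k-1}P_k\le\Delta_{k-1}+t_{k-1}P_{k-1}\qquad(k\ge2). \tag{14}
$$
Lemma 3.2 also gives $\Delta_k\le4\|s^{k-1}\|^2+P_{k-1}$ and $P_k\le2P_{k-1}+4\Delta_k$. With Lemma 3.1(b) and (14), these imply
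$$
\sum_{k\ge1}Q_k\lesssim1,\qquad Q_k\lesssim Q_{k-1}\quad(k\ge2). \tag{15}
$$
By Lemma 3.1(a), $\ell^k(v^k)-F^\star\le2\|s^k\|-P_k/2$. Since $\|s^k\|^2\le2\Delta_k$, we obtain
$$
\ell^k(v^k)+P_k/4\ge F^\star\quad\Longrightarrow\quad P_k^2\le128\,\Delta_k. \tag{16}
$$

**Before the multiplier moves.** Let $k_0\le\infty$ be the first index with $\ell^k(v^k)<u$. For $k<k_0$ we have $w^k=0$, and we take $t_k=0$. In this range both $\ell^k(v^k)$ and $\Delta_k=\ell^{k-1}(v^{k-1})-\ell^k(v^k)$ are non-increasing. Lemma 3.1(a) implies
$$
2(\ell^k(v^k)-F^\star)\le\|x^k-x^\star\|^2-\|x^{k+1}-x^\star\|^2. \tag{17}
$$
Hence $0\le\ell^k(v^k)-F^\star\le1/(2k+2)$ for $k<k_0$. Summing $\Delta_l$ over $k/2<l\le k$ gives $\Delta_k\le2/k^2$. By (16) and (15),
$$
Q_k\lesssim1/k\qquad(1\le k\le k_0+1). \tag{18}
$$

**A monotone quantity.** For $k\ge k_0$, take $t_k=1$ if $P_k=0$. By (3) and induction,
$$
H_{k+1}=\ell^k(v^k)+t_kP_k\le u,\qquad\text{with equality if }t_k<1 .
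$$
Let $k>k_0$. Then $t_k>0$. Indeed, $t_k=0$ would force $P_k>0$, $\ell^k(v^k)=u$ and $\Delta_k=0$, contradicting (16). Define
$$
\varphi_k(t)=\frac{\Delta_k}{\sqrt t}+P_k\sqrt t,\qquad \Psi_k=\varphi_k(t_k),\qquad t_k^*=\min\Big\{1,\frac{\Delta_k}{P_k}\Big\},
$$
with $t_k^*=1$ if $P_k=0$. On $(0,1]$, the function $\varphi_k$ is non-increasing to the left of $t_k^*$ and non-decreasing to its right. By (3), $t_k\ge t_k^*$, with equality if $H_k=u$. In particular, $\Psi_k\le\varphi_k(1)=Q_k$.

For $k>k_0+1$, we have $\Psi_k\le\varphi_k(t_{k-1})$. This was just shown if $t_{k-1}=1$. If $t_{k-1}<1$, then $H_k=u$, so $t_k$ minimizes $\varphi_k$. By (14), $\varphi_k(t_{k-1})\le\Psi_{k-1}$. Therefore
$$
\Psi_k\le\min_{k_0<l\le k}Q_l\lesssim1/k,
$$
where we use (18) if $k_0\ge k/2$ and (15) otherwise.

**The rates.** For $k>k_0$, we have $\chi_{k+1}^2\le\Delta_k\le\Psi_k$. If $t_k>1/4$, then $P_k\le2\Psi_k$. If $t_k\le1/4$, then (16) applies, and
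$$
P_k^3\le128\,\Delta_kP_k\le32\,\Psi_k^2\lesssim k^{-2}.
$$
The indices $1\le k\le k_0$ are covered by (18) and Lemma 3.2(c). The first iterate is covered by Lemmas 3.1(b) and 3.2(a). ∎

### B.4 Proof of Theorem 3.3

It suffices to treat large perfect squares $N$, and to rescale (8) at the end so that $D\le1$. Note that $\epsilon^2=R^3\asymp\sigma\asymp1/N$. All iterates are $O(1)$ by Lemma 3.1(b).

For $k\le2N$, induction gives $\zeta^k=\sigma$ and $\tau^0\le\tau^k\le\tau^0+k\sigma$. At these multipliers, the last coordinate adds to every cut the same term $\sigma\tau+\frac\rho2\sigma^2\in[-C\sigma,-\sigma]$. For the other coordinates, write
$$
V=(v,\nu),\qquad \tilde r^l=(Bx^l,\xi^l),\qquad \tilde\ell^t(V)=\langle V,\tilde r^{t+1}\rangle+\tfrac\rho2\|\tilde r^{t+1}\|^2,\qquad \alpha^l=\langle e,x^l\rangle .
$$

**Step 1: the first $N$ iterations.** We claim that $x^k=v^k=y^k$ and $\xi^k=\nu^k=0$ for $k\le N$. Assume this up to some $k<N$. By Lemma 4.1(b), $(y^{k+1},0)$ minimizes the $(x,\xi)$ part of the primal subproblem without the inequality. By Lemma 4.1(c), it satisfies the inequality. At $V=(y^{k+1},0)$, Lemma 4.1(d) and $\|M\|\le1$ give
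$$
\tilde\ell^t(V)\ge\tfrac12\|By^{t+1}\|^2\ge\tfrac12\|By^{k+1}\|^2=\tilde\ell^k(V)\qquad(t\le k).
$$
So at $(y^{k+1},0,\tau^k+\sigma)$ the current cut is the lowest one, and its value is at most $\sigma/2-\sigma<0$. This point therefore solves the dual subproblem for each of (i)–(iii), which proves the claim. Lemma 4.1(d) also gives $\alpha^N=-(1+\rho)\epsilon/2$.

**Step 2: a property of all three models.** For $N\le k<2N$, the value of $\hat q^k$ at the new multiplier is at most $C\epsilon^2$. In cases (i) and (ii), this holds because $u=0$. In case (iii), it follows from
$$
\frac1N\sum_{t<N}\tilde\ell^t(V)=\frac{\langle v,y^N-y^0\rangle}N+O(\epsilon^2).
$$
By Lemma 3.1(c),
$$
\langle V^{k+1}-V^k,V^{k+1}\rangle\le\min\{0,\tilde\ell^k(V^{k+1})\}+C\epsilon^2, \tag{19}
$$
$$
\langle V^{k+1},\tilde r^{t+1}\rangle\le C\epsilon^2\qquad\text{whenever }\lambda_t^k>0. \tag{20}
$$

Fix a small $\gamma>0$, and then take $N$ large. The constants below do not depend on $\gamma$. Let $T=\lfloor\gamma/R^2\rfloor<N$, and suppose for contradiction that
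$$
|\xi^k|\le\gamma R\qquad(N\le k\le N+T). \tag{21}
$$
In particular, $\alpha^k\le\gamma$ in this range.

**Step 3: the multiplier stays near a dual solution.** Put $\bar v=y^N+\rho\epsilon e$ and $\bar V=(\bar v,\epsilon/R)$. Lemma 4.1(b) gives $B^T\bar v=-\epsilon e$. Hence
$$
\langle\bar V,\tilde r^l\rangle=(\epsilon/R)(\xi^l-R\alpha^l)\ge0\qquad(l\ge1),
$$
so $\langle V^{k+1}-V^k,\bar V\rangle\ge0$. By (19),
$$
\|V^{k+1}-\bar V\|^2\le\|V^k-\bar V\|^2+2\min\{0,\tilde\ell^k(V^{k+1})\}+C\epsilon^2 .
$$
We have $\|V^N-\bar V\|^2=R+\rho^2\epsilon^2$ and $T\epsilon^2\le\gamma R$. Therefore, for $N\le k\le N+T$,
$$
\|v^k-\bar v\|^2\le2R,\qquad \sum_{l=N}^{k-1}\tilde\ell^l(V^{l+1})\ge-R. \tag{22}
$$

**Step 4: the primal motion.** Let $\mu\ge0$ be the multiplier of the wall in the primal subproblem. Then
$$
x^{k+1}-x^k=-B^T(v^k+\rho Bx^{k+1})-R\mu e,\qquad (1+\rho)\xi^{k+1}=\xi^k-\nu^k+\mu .
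$$
By (21), $\mu=\nu^k+O(R)$. Put $G^k=\epsilon-R\nu^k$. Using (22) and $\epsilon\sqrt R=R^2$, we obtain
$$
x^{k+1}-x^k=G^ke+O(R^2)\qquad(N\le k<N+T). \tag{23}
$$
If $G^k\ge R^2/\sqrt\gamma$ held throughout this range, then $\alpha^{N+T}\ge\sqrt\gamma/3>\gamma$. So there is a first $k_2\in(N,N+T)$ with $G^{k_2}<R^2/\sqrt\gamma$. There is also a first $k_1\in(N,k_2]$ with $G^{k_1}\le\epsilon/2$.

By (23), $\alpha^l$ is increasing on $[N,k_2]$, and
$$
\|x^l-y^N\|\lesssim\gamma,\qquad Bx^l=\epsilon e+O(\gamma\epsilon)\qquad(N\le l\le k_2). \tag{24}
$$
On this interval, induction shows that $\xi^l=R\max\{\alpha^l,0\}$, that $\nu^l\ge0$, and that $\nu^l=0$ if $\alpha^l\le0$. Indeed, if $\alpha^{l+1}\le0$, then $(1+\rho)\xi^{l+1}=\mu$, and complementarity forces $\mu=0$. If $\alpha^{l+1}>0$, then $\mu=0$ would give $\xi^{l+1}\le\xi^l<R\alpha^{l+1}$, so the wall is active. The claims on $\nu$ follow from Lemma 3.1(c).

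Consequently, for $N<l\le k\le k_2$,
$$
\langle V^k,\tilde r^l\rangle=\langle v^k-\bar v,Bx^l\rangle-G^k\alpha^l\qquad\text{if }\alpha^l>0\text{ or }l=k. \tag{25}
$$

**Step 5: the new cuts receive a large total weight.** For $N\le k<k_1$, the increments of $\alpha$ lie in $[\epsilon/3,2\epsilon]$. By (21), (22) and (25),
$$
\tilde\ell^{l-1}(V^l)\le CR^2-R^3(l-N)/6\qquad(N<l<k_1).
$$
Summing over $l$ and using (22) gives $k_1-N\lesssim1/R$. Hence $\xi^l\lesssim\epsilon$ for $l\le k_1$. Since $\nu^{k_1}\ge\epsilon/(2R)$ and $\xi^l=0$ for $l\le N$,
$$
W:=\sum_{k=N}^{k_2-1}\ \sum_{t\ge N}\lambda_t^k\gtrsim1/R .
$$

**Step 6: this weight raises the new cuts.** Let $j=\lceil\sqrt\gamma/\epsilon\rceil\le N$ and $\psi=y^{N+j}/j$. Since $y^{N+j}-y^N=\epsilon\sum_{i=0}^{j-1}M^ie$, Lemma 4.1(a) gives
$$
\psi=\epsilon e+y^N/j+O(\sqrt\gamma\,\epsilon),\qquad \|\psi\|\le\epsilon/\sqrt\gamma. \tag{26}
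$$
By (24), (26) and $\alpha^N=O(\epsilon)$, we have $\langle\psi,Bx^l\rangle\ge\epsilon^2/2$ for $N<l\le k_2$. By Lemma 4.1(d), $\langle\psi,Bx^l\rangle\ge-C\epsilon^2/j$ for $1\le l\le N$. Therefore
$$
\langle v^{k_2}-y^N,\psi\rangle\ge\epsilon^2W/2-CT\epsilon^2/j .
$$
By (19),
$$
2\langle v^{k_2}-y^N,y^N\rangle\le\|V^{k_2}\|^2-\|V^N\|^2\le CT\epsilon^2 .
$$
Here $T\epsilon^2/j\le\sqrt\gamma R^2$ and $\epsilon^2W\gtrsim R^2$.

By (24) and (26), $Bx^l=\psi-y^N/j+O(\sqrt\gamma\,\epsilon)$ for $N<l\le k_2$. Also $\|v^{k_2}-y^N\|\lesssim\sqrt R$ and $\|\bar v-y^N\|=\rho\epsilon$. Combining these estimates yields
$$
\langle v^{k_2}-\bar v,Bx^l\rangle\ge cR^2-C\sqrt\gamma R^2-CR^3\qquad(N<l\le k_2). \tag{27}
$$

**Step 7: contradiction.** The coordinate $\nu$ increases in iteration $k_2-1$. So some cut $\ell^{l-1}$ with $N<l\le k_2$ and $0<\alpha^l\le\gamma$ has positive weight in that iteration. By (20), (25) and (27),
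$$
CR^3\ge\langle V^{k_2},\tilde r^l\rangle\ge cR^2-C\sqrt\gamma R^2-CR^3-\sqrt\gamma R^2 .
$$
This is false for small $\gamma$ and large $N$. Hence (21) fails, and $|\xi^k|^2>\gamma^2R^2\asymp\gamma^2N^{-2/3}$ for some $k\ge N$. ∎

### B.5 Proof of Theorem 3.4

(a) Let $p_k=\|r^{k+1}-r^k\|$ for $k\ge1$, and $p_k=0$ for $k\le0$. By Lemma 3.1(c), $\|w^{k-1}-r^k\|\le\sum_{i=1}^dp_{k-i}$. Young's inequality gives
$$
\Gamma_k\ge\|r^{k+1}\|^2-\|r^k\|^2+(\rho-1-d)\,p_k^2-\sum_{i=1}^dp_{k-i}^2 .
$$
In normalized units, the hypothesis is $\rho-1-d\ge d$. By Lemma 3.2(b), the sequence
$$
\Phi_k=\|g^{k+1}\|^2+\|r^{k+1}\|^2+\sum_{i=0}^{d-1}(d-i)\,p_{k-i}^2
$$
is therefore non-increasing. By Lemmas 3.1(b) and 3.2(a), and since $d\le\rho$, we have $\sum_k\Phi_k\lesssim D^2$. Hence $\Phi_k\lesssim D^2/(k+1)$.

(b) The function $\phi=-q_\rho$ is convex and $(1/\rho)$-smooth, and $\nabla\phi(v^k)=-r^{k+1}$ [1]. By Assumption 2, the dual update of BMM-D is the primal update of BMM for the unconstrained minimization of $\phi$. For that problem, $\Gamma_k=0$ and $g^k=\nabla\phi(v^k)$. Lemma 3.2 shows that, for $k\ge1$, the norm $\|\nabla\phi(v^k)\|$ is non-increasing and
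$$
\|\nabla\phi(v^{k+1})\|^2\le2\big(\phi(v^k)-\phi(v^{k+1})\big).
$$
Inequality (17) gives $\phi(v^k)-\min\phi\le\|v^0-v^\star\|^2/(2k)$, as for gradient methods with memory [13]. Summing the displayed inequality over the second half of the iterations gives $\|\nabla\phi(v^k)\|^2\lesssim\|v^0-v^\star\|^2/k^2$ for $k\ge2$. For $k=0,1$, use $\|\nabla\phi(v^k)\|\le\|v^k-v^\star\|\le\|v^0-v^\star\|$. ∎
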